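\documentclass[runningheads,envcountsame]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\DNF}{\operatorname{DNF}}
\newcommand{\EG}{\operatorname{EG}}
\newcommand{\Gr}{\operatorname{Greedy}}
\newcommand{\RR}{\operatorname{RR}}
\newcommand{\AECR}{\operatorname{AECR}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Bin Covering with $k$ Open Bins: Random Order Is as Easy as Known I.I.D.\ Input, and the Optimal Ratio Is $1-\Theta(\log k/k)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Bin Covering with $k$ Open Bins}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In online bin covering, items must be packed on arrival so that as many bins as possible reach level $1$. In the worst case no deterministic algorithm beats the ratio $1/2$ of Dual Next-Fit, which has a single open bin. We determine what further open bins are worth on random inputs.

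First, we show for every $k$ that random order is asymptotically no harder than independent sampling from a known distribution. One algorithm with $k$ open bins and no prior knowledge matches, on every list in random order, the best $k$-bin algorithm for independent samples from that list. The expected additive loss is $O(\sqrt{\OPT}+k\log\OPT)$. The same holds for bin packing. The case $k=1$ proves the conjecture of Fischer and R\"oglin that the random-order ratio of Dual Next-Fit equals its asymptotic expected competitive ratio. Second, we show that the common optimal asymptotic ratio for bin covering is $1-\Theta(\log k/k)$. The results hold for arbitrary item sizes in $[0,1]$. We restrict only the number of open bins, not running time or memory.
\end{abstract}

\section{Introduction}

An instance of the \emph{bin covering problem} is a list of items with sizes in $[0,1]$. A bin is \emph{covered} if its items have total size at least $1$, and the task is to cover as many bins as possible. A typical application is a packing line that fills boxes to a guaranteed weight. There each item has to be placed when it arrives, and only a fixed number $k$ of boxes can stand at the line.

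For $k=1$ there is nothing to decide. The resulting algorithm is \textsc{Dual Next-Fit} ($\DNF$), whose asymptotic competitive ratio is $1/2$~\cite{AJKL}. No deterministic online algorithm does better, however many bins it keeps open~\cite{CT}. So worst-case analysis assigns no value to additional bins, and one turns to random inputs. In the weakest such model the items are drawn independently from a distribution that the algorithm knows. In the much stronger random-order model an adversary chooses an unknown list, which is then shuffled.

Fischer and R\"oglin~\cite{FR16} compared the two models for $\DNF$. They proved that the ratios agree if lists of $N$ items are required to have total size $\omega(N^{2/3})$. They conjectured that this requirement can be dropped, and they suggested that the connection extends to other bounded-space algorithms. The requirement limits the number of tiny items. Such items cannot be neglected in bin covering, because items of arbitrarily small total size can double the optimum.

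In this article we prove the conjecture and extend it to the optimal algorithms for every $k$. The two models agree list by list, up to a lower-order term. Hence there is a single number $\rho_k$ that describes the power of $k$ open bins on random inputs. We then prove that $\rho_k=1-\Theta(\log k/k)$.

\subsection{Performance Measures}

A \emph{discrete distribution} is a distribution on $[0,1]$ with finite support. We write $I_n(F)$ for a list of $n$ independent samples from $F$. On a list $L$, an algorithm $A$ covers $A(L)$ bins, and the unrestricted offline optimum covers $\OPT(L)$ bins.

\begin{definition}
The \emph{asymptotic expected competitive ratio} and the \emph{asymptotic random-order ratio} of $A$ are
\[
\AECR(A)=\inf_F\,\liminf_{n\to\infty}\frac{\E[A(I_n(F))]}{\E[\OPT(I_n(F))]},
\qquad
\RR(A)=\liminf_{\OPT(L)\to\infty}\frac{\E[A(\sigma(L))]}{\OPT(L)}.
\]
Here $F$ ranges over the discrete distributions with positive mean, and $\sigma$ is a uniformly random permutation.
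\end{definition}

Shuffling $I_n(F)$ does not change its distribution. Averaging over $L=I_n(F)$ therefore gives $\RR(A)\le\AECR(A)$, an argument due to Kenyon~\cite{Kenyon}.

\subsection{Related Work}

Csirik et al.~\cite{CFGK} showed that $\DNF$ has ratio $2/e$ on uniformly distributed items. Christ et al.~\cite{CFL} introduced the random-order ratio for bin covering. Fischer and R\"oglin proved $1/2<\AECR(\DNF)\le2/3$~\cite{FR16} and later $\RR(\DNF)>1/2$~\cite{FR18}. Fischer's thesis~\cite{Fischer} continues this study for bin packing and its variants. Csirik, Johnson, and Kenyon~\cite{CJK} reach ratio $1$ on discrete distributions with an unlimited number of open bins. Asgeirsson and Stein~\cite{AS} give a bounded-space heuristic based on Markov chains. We know of no earlier bound for covering that tends to $1$ with $k$ uniformly over all distributions.

For bin packing, the random-order ratio goes back to Kenyon~\cite{Kenyon}, and Coffman et al.~\cite{CCRZ} related it to independent sampling for Next-Fit. Without a space bound, ratio $1+\epsilon$ is possible on i.i.d.\ inputs~\cite{ADKS}, and a recent preprint obtains ratio $1$ in random order~\cite{Prophet}. For uniform items and an unknown number $n$ of them, Shor~\cite{Shor86,Shor91} showed that the optimal online waste is $\Theta(\sqrt{n\log n})$. Rhee and Talagrand~\cite{RT} treated general distributions.

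Several of our tools come from earlier work. The use of planar matching in Section~\ref{sec:upper} follows Shor~\cite{Shor86}. Grouping items and passing to a basic solution is the method of Karmarkar and Karp~\cite{KK}, and classifying small items by rank is an idea from~\cite{CJK}. Balancing along a binary hierarchy appears in Shor's algorithm~\cite{Shor91}, in online thinning~\cite{DFGR}, and in graphical allocation~\cite{BF}.

\subsection{Definitions and Notation}

A \emph{$k$-bin algorithm} has $k$ places for bins, which we call \emph{lanes}. It assigns each arriving item to a lane, possibly at random. A covered bin is replaced by an empty one at once. Thus the algorithm splits its input online into $k$ sublists, and each sublist is packed by $\DNF$. Its \emph{state} is the vector $y\in[0,1)^k$ of bin levels.

We write $s(L)$ for the total size of $L$, and $F_L$ for the distribution of a uniformly random item of $L$. The limit $\gamma(F)=\lim_n\E[\OPT(I_n(F))]/n$ exists by superadditivity. A \emph{price function} is a non-decreasing function $c\colon[0,1]\to[0,1]$ with $c(0)=0$. We write $c(L)$ for the total price of the items of $L$. The letter $K$ denotes an absolute constant that may change between occurrences.

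\subsection{Outline and Our Results}

In Section~\ref{sec:basic} we define $g_k(F)$, the optimal number of covered bins per item for a $k$-bin algorithm that knows $F$. We set
\[
\rho_k=\inf_F\frac{g_k(F)}{\gamma(F)},
\]
where $F$ again ranges over the discrete distributions with positive mean. Our results are the following.
\begin{itemize}
\item On a list $L$ of $N$ items in random order, no $k$-bin algorithm covers more than $Ng_k(F_L)+O(\sqrt{\OPT}+k)$ bins in expectation. A single deterministic algorithm, which knows neither $L$ nor $N$, covers at least $Ng_k(F_L)-O(\sqrt{\OPT}+k\log\OPT)$ (Theorem~\ref{thm:list}).
\item For every $k$, the best random-order ratio and the best asymptotic expected competitive ratio both equal $\rho_k$. In particular, $\RR(\DNF)=\AECR(\DNF)$ (Corollary~\ref{cor:equal}).
\item For $k\ge2$ we have $\rho_k=1-\Theta(\log k/k)$. The upper bound holds even for algorithms that see the whole input sequence in advance (Theorems~\ref{thm:upper} and~\ref{thm:lower}).
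\end{itemize}
Section~\ref{sec:connection} proves the first two results and Section~\ref{sec:bounds} the third. Section~\ref{sec:conclusion} lists open problems. Appendix~\ref{app:sampling} proves a sampling estimate, and Appendix~\ref{app:packing} transfers the first two results to bin packing.

\section{Basic Statements}\label{sec:basic}

A \emph{segment} of a list is a run of consecutive items. We write $\DNF(z,L)$ for the number of covered bins if the first bin starts at level $z$.

\begin{lemma}\label{lem:dnf}
$\DNF(L)$ is the maximum number of disjoint segments of $L$ that have size at least $1$ each. Consequently:
\begin{enumerate}
\item[(a)] Enlarging or inserting items does not decrease $\DNF(L)$.
\item[(b)] $\DNF(L_1L_2)\le\DNF(L_1)+\DNF(L_2)+1$.
\item[(c)] $\DNF(z,L)\le\DNF(z',L)\le\DNF(0,L)+1$ for $0\le z\le z'<1$.
\end{enumerate}
\end{lemma}

\begin{proof}
The covered bins are such segments. For any other family of such segments, induction shows that the $i$-th covered bin ends no later than the $i$-th segment. This proves the first claim and (a). For (b), at most one segment meets both lists. For (c), regard the initial level as an additional first item, which lies in at most one segment.
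\qed
\end{proof}

By this lemma, nothing would be gained by allowing an algorithm to discard items or uncovered bins.

Suppose that an item $x$ is put into lane $i$ in state $y$. Let $y^{i,x}$ be the new state and $r(y,i,x)\in\{0,1\}$ the number of bins covered in this step. Given a function $h$ on the states, the \emph{progress} of the step is $r(y,i,x)+h(y^{i,x})-h(y)$.

\begin{lemma}\label{lem:price}
For every discrete $F$ and every $k$ there are a number $g_k(F)$ and a function $h\colon[0,1)^k\to[0,k]$ such that, in every state $y$,
\[
c_y(x)=\max_i\big(r(y,i,x)+h(y^{i,x})\big)-h(y)
\]
is a price function with $\E_{X\sim F}[c_y(X)]=g_k(F)$.
\end{lemma}

\begin{proof}
We use the vanishing discount method~\cite{Puterman}. For $\beta\in(0,1)$, let a bin covered in step $t\ge1$ be worth $\beta^t$. Let $V_\beta(y)$ be the optimal expected worth from state $y$ on an infinite i.i.d.\ sequence. Then
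\begin{equation}\label{eq:bellman}
V_\beta(y)=\beta\,\E\Big[\max_i\big(r(y,i,X)+V_\beta(y^{i,X})\big)\Big].
\end{equation}
The total worth equals $(1-\beta)\sum_t\beta^t A_t$, where $A_t$ counts the bins covered in the first $t$ steps. We may use the same lane assignment from two different states. So Lemma~\ref{lem:dnf}(c) shows that $V_\beta$ is non-decreasing in each coordinate, and that changing one coordinate changes it by at most $1$.

The value $V_\beta(y)$ depends only on which sums of sizes from the support of $F$ are smaller than $1-y_i$, for $i=1,\dots,k$. This leaves finitely many classes of states. Hence there is a sequence $\beta\to1$ along which $V_\beta-V_\beta(0)$ converges to a function $h$, and $(1/\beta-1)V_\beta(0)\in[0,1]$ converges to a number $g_k(F)$. In the limit, \eqref{eq:bellman} becomes $\E[c_y(X)]=g_k(F)$.

The function $h$ inherits both properties of $V_\beta$, so $0\le h\le k$. For each $i$, the expression $r(y,i,x)+h(y^{i,x})$ equals $h(y)$ at $x=0$, is non-decreasing in $x$, and is at most $h(y)+1$. Thus $c_y$ is a price function.
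\qed
\end{proof}

We fix one such $h$ for each $F$. Let $\Gr_F$ be the algorithm that always chooses the first lane of maximum progress. It is defined for all item sizes, including those outside the support of $F$. Every algorithm makes progress at most $c_y(x)$ in a step, and $\Gr_F$ makes exactly this progress. Over any run of consecutive steps, the total progress differs from the number of covered bins by at most $k$. Hence every $k$-bin algorithm $A$ satisfies
\begin{equation}\label{eq:rate}
\E[A(I_n(F))]\le ng_k(F)+k,\qquad\text{while}\qquad \E[\Gr_F(I_n(F))]\ge ng_k(F)-k.
\end{equation}
So $g_k(F)$ is indeed the optimal rate. It is non-decreasing in $k$ and at most the mean of $F$.

\section{Connection between Random Order and Independent Sampling}\label{sec:connection}

The algorithm \textsc{Empirical Greedy}, $\EG_k$ for short, puts the first item into lane $1$ and then works in epochs. For $n=1,2,4,\dots$ it packs the items $n+1,\dots,2n$ by $\Gr_{F_S}$, where $S$ is the list of the first $n$ items.

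\begin{theorem}\label{thm:list}
Let $L$ be a list of $N$ items, let $k\ge1$, and let $G=Ng_k(F_L)$.
\begin{enumerate}
\item[(a)] Every $k$-bin algorithm $A$, even one that knows $L$, satisfies
\[
\E[A(\sigma(L))]\le G+K\sqrt{\OPT(L)+1}+k.
\]
\item[(b)] Empirical Greedy satisfies
\[
\E[\EG_k(\sigma(L))]\ge G-K\sqrt{\OPT(L)+1}-Kk\log(\OPT(L)+2).
\]
\end{enumerate}
\end{theorem}

The argument of~\cite{FR16} compares sampling with and without replacement in total variation distance, so its error grows with $N$. By Lemma~\ref{lem:price} we only have to compare the means of monotone functions, and this can be done independently of $N$. The next lemma is proved in Appendix~\ref{app:sampling}.

\begin{lemma}\label{lem:sample}
Let $L$ be a list of $N$ items and $J\ge1$. For a non-empty sublist $S$ let
\[
e(S)=\sup\Big\{\Big|\frac{N}{|S|}\,c(S)-c(L)\Big| : c\text{ is a price function with }c(L)\le J\Big\}.
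\]
If $S$ is a uniformly random sublist of $m$ items, then $\E[e(S)]\le28\sqrt{JN/m}$.
\end{lemma}

\begin{proof}[Theorem~\ref{thm:list}]
Let $J=s(L)+1$. Every bin covered by $\DNF$ has level below $2$, so $G\le J\le2\OPT(L)+2$. Let $R_t$ consist of the items that remain after $t$ steps. Given the past, the next item is uniform in $R_t$. By Lemma~\ref{lem:sample},
\begin{equation}\label{eq:sum}
\frac1N\sum_{t=0}^{N-1}\E[e(R_t)]\le\frac{28}{N}\sum_{m=1}^N\sqrt{\frac{JN}{m}}\le56\sqrt J.
\end{equation}

(a) We measure progress by the function $h$ of $F_L$. Its price functions satisfy $c_y(L)=G$. So the conditional expected progress in step $t+1$ is at most
\[
\frac{c_y(R_t)}{|R_t|}\le\frac{G+e(R_t)}{N}.
\]
Summing over $t$ and using \eqref{eq:sum} proves (a).

(b) Consider an epoch with sample $S$. On independent samples from $F_S$, the algorithm $\Gr_{F_L}$ makes expected progress $c_y(S)/|S|\ge(G-e(S))/N$ in every state. By \eqref{eq:rate},
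\[
Ng_k(F_S)\ge G-e(S).
\]
Within the epoch we measure progress by the function $h$ of $F_S$. Let $c$ be one of its price functions, so that $c(S)/|S|=g_k(F_S)$.

If $c(L)\le J$, then $c(L)\ge Ng_k(F_S)-e(S)\ge G-2e(S)$. Otherwise we can scale $c$ down until $c(L)=J\ge G$. In both cases there is a price function $\tilde c\le c$ with $G-2e(S)\le\tilde c(L)\le J$. Hence the conditional expected progress in a step $t+1$ of this epoch is at least
\begin{equation}\label{eq:step}
\frac{\tilde c(R_t)}{|R_t|}\ge\frac{G-2e(S)-e(R_t)}{N}.
\end{equation}

We count only the epochs with $|S|\ge N/J$. There are at most $\log_2J+1$ of them, and in each the number of covered bins is at least the progress minus $k$. At most $\max\{1,2N/J\}$ steps precede them, so the terms $G/N$ in \eqref{eq:step} add up to at least $G-2$. Since $|S|>t/2$, Lemma~\ref{lem:sample} gives $\E[e(S)]\le K\sqrt{JN/t}$. As in \eqref{eq:sum}, the error terms add up to at most $K\sqrt J$ in expectation.
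\qed
\end{proof}

\begin{corollary}\label{cor:equal}
For every $k\ge1$ and every $k$-bin algorithm $A$,
\[
\RR(A)\le\AECR(A)\le\rho_k=\AECR(\EG_k)=\RR(\EG_k).
\]
In particular, $\RR(\DNF)=\AECR(\DNF)$.
\end{corollary}

\begin{proof}
The second inequality follows from \eqref{eq:rate}. By the law of large numbers, $I_n(F_L)$ contains $(1-o(1))n/N$ disjoint copies of $L$ with probability tending to $1$. Hence $N\gamma(F_L)\ge\OPT(L)$ and $G\ge\rho_k\OPT(L)$. Theorem~\ref{thm:list}(b) now gives $\RR(\EG_k)\ge\rho_k$. Finally, $\EG_1=\DNF$.
\qed
\end{proof}

In~\cite{FR16} sizes and probabilities are rational. This does not change $\rho_k$. The lower bound just proved uses only the distributions $F_L$, whose probabilities are rational. Irrational sizes can be rounded up so slightly that no further multiset reaches size $1$.

\section{Upper and Lower Bounds on the Optimal Ratio}\label{sec:bounds}

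By Corollary~\ref{cor:equal}, it remains to study independent samples from a known distribution.

\subsection{Upper Bound}\label{sec:upper}

\begin{theorem}\label{thm:upper}
There is a constant $\kappa>0$ such that $\rho_k\le1-\kappa\log k/k$ for all $k\ge2$. This bound on the asymptotic expected competitive ratio remains valid if the lanes are chosen with knowledge of the entire sequence.
\end{theorem}

\begin{lemma}[Ajtai, Koml\'os, and Tusn\'ady~\cite{AKT}]\label{lem:akt}
Take $m$ red and $m$ blue points independently and uniformly from $[0,1]^2$. The minimum total Euclidean length of a perfect red-blue matching has expectation $\Omega(\sqrt{m\log m})$.
\end{lemma}

\begin{proof}[Theorem~\ref{thm:upper}]
Draw $N$ items uniformly from $[0.4,0.45]\cup[0.55,0.6]$. Call an item red if it exceeds $1/2$, and blue otherwise. As time stamps take $N$ independent uniform numbers from $[0,1]$ in increasing order. Represent an item of size $x$ with time stamp $t$ by the point $(20|x-1/2|-1,\,t)$. Up to their order, these are independent uniform points of the unit square with independent fair colours.

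Consider a best assignment to $k$ lanes. Suppose that it covers $A$ bins, and let $W$ be the total amount by which their levels exceed $1$. Then $\E[W]\le N/2-\E[A]$.

Match the two items of each covered bin that consists of one red and one blue item. The horizontal lengths of these edges add up to at most $20W$. Their vertical lengths add up to at most $k$, because the bins of one lane occupy disjoint time intervals. Every other covered bin has at most three items and level at least $1.1$. Every uncovered bin has at most two items. So at most $30W+2k$ points are unmatched.

Let $D$ be the absolute difference between the sizes of the colour classes, so that $\E[D]\le\sqrt N$. Delete $D$ random points of the larger class and complete the remaining matching arbitrarily. The result has length at most
\[
20W+k+\sqrt2\,(30W+2k+D).
\]
By Lemma~\ref{lem:akt} there are constants $\kappa_1,K_1>0$ such that, for all large $N$,
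\[
\E[A]\le N/2-\kappa_1\sqrt{N\log N}+K_1k.
\]
Choose $N=\lceil K_2k^2/\log k\rceil$ with a sufficiently large constant $K_2$. Then $N\log N\ge K_2k^2$, and so $\E[A]\le N/2-2k$.

Cut a long sequence into pieces of $N$ items. By Lemma~\ref{lem:dnf}(b), each cut costs at most $k$ bins. Thus no assignment covers more than $1/2-k/N$ bins per item in the long run, in expectation. By Lemma~\ref{lem:dnf}(a), this remains true if all sizes are rounded down to multiples of $1/(20q)$. The rounded distribution $F_q$ is uniform on $2q$ sizes, and $2q-2$ of them form pairs with sum $1$. Hence $\gamma(F_q)\ge(1-1/q)/2$. For large $q$, the ratio on $F_q$ is at most $1-k/N$.
\qed
\end{proof}

\subsection{Lower Bound}

\begin{theorem}\label{thm:lower}
For every $k\ge2$ and every discrete distribution $F$,
\[
g_k(F)\ge\Big(1-\frac{K\log k}{k}\Big)\gamma(F).
\]
\end{theorem}

To lose only a fraction $O(1/n)$ of the bins, we round the items to $O(n\log n)$ types and fix a timetable. It says in which bin the $m$-th item of each type belongs. A bin is open outside its scheduled period only if one of its types is ahead of or behind schedule. We keep the types close to schedule by using some items as items of the next smaller type. The following lemma shows how well this can be done. We prove it after the theorem.

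\begin{lemma}\label{lem:balance}
Let $\ell,\lambda\ge1$ be integers and $n=2^\ell$. Items arrive in cells $0,\dots,n$ according to independent Poisson processes of rate $1$. There is an online rule that gives each item of cell $b$ the label $b$ or $b+1$, such that the number $N_b(t)$ of items with label $b$ at time $t$ satisfies
\[
\E\Big[\sup_{t\le\lambda\ell n}\ \sum_{b=1}^n(N_b(t)-t)^2\Big]\le K\big(\sqrt\lambda\,n\ell^2+\lambda n\ell\big).
\]
\end{lemma}

\begin{proof}[Theorem~\ref{thm:lower}]
We may assume $\gamma=\gamma(F)>0$. Let $n=2^\ell$ with $\ell\ge5$. We prove that $g_{k_0}(F)\ge(1-K/n)\gamma$ for some $k_0\le Kn\ell$. The theorem follows by choosing $\ell$ as large as possible, since for bounded $k\ge2$ it holds trivially.

\medskip\noindent\emph{Step 1: Continuous time.}
Let $Q$ be the non-increasing, left-continuous function on $(0,\infty)$ that vanishes beyond $1/\gamma$ and maps a uniform point of $(0,1/\gamma]$ to a sample from $F$. Using its own random numbers, the algorithm assigns Poisson arrival times of rate $1/\gamma$ to the items. It gives an item $x$ a \emph{position}, chosen uniformly among the $u\le1/\gamma$ with $Q(u)=x$. If $1/\gamma<n^3$, it also simulates items of size $0$ at the positions in $(1/\gamma,n^3]$. Then the pairs of time and position form a Poisson process of intensity $1$.

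A \emph{configuration} is a minimal multiset of total size at least $1$. Reduce the bins of an optimal solution for $I_m(F)$ to configurations, divide their expected numbers by $\E[\OPT(I_m(F))]$, and take a limit point as $m\to\infty$. This gives a \emph{fractional covering}: rates for the configurations that add up to $1$ and use each size at most at its arrival rate.

We call the items in these configurations \emph{slots} and give them random positions in the same way. The slots with positions in any interval then have a total rate of at most the length of the interval.

\medskip\noindent\emph{Step 2: Rounding.}
Divide $(0,n^3]$ into the \emph{blocks} $(0,1]$ and $(2^{j-1},2^j]$ for $j=1,\dots,3\ell$. Divide a block of length $\lambda$ into equal cells $0,\dots,n$, from left to right. Each cell $b\ge1$ defines a \emph{type}. Its rate is $\lambda/(n+1)$, and its size is the value of $Q$ at the right end of the cell. All items of the cells $b-1$ and $b$ have at least this size.

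For $u\le n^3$, let $H(u)$ be the total rate of the types whose cells lie in $(0,u]$. These cells exhaust $(0,u]$, except for the cells numbered $0$ and part of one further cell. Therefore
\[
H(u)\ge u-3\max\{u,1\}/n.
\]

Let $\theta=8/n$. Delete from the fractional covering all bins that have a slot at a position in $(0,\theta]$, and multiply the remaining rates by $1-\theta$. The total rate is still at least $v:=1-16/n$. The slots at positions up to $u\le n^3$ now have rate at most $(1-\theta)\max\{u-\theta,0\}\le H(u)$. So if we match slots and types from left to right, every slot in $(0,n^3]$ is served by a type at least as large. The unused types have total rate at least
\[
n^3(1-1/n)-(1-\theta)n^3=7n^2,
\]
and each has size at least $\delta:=Q(n^3)$.

We call the items and slots beyond position $n^3$ \emph{sand}. Their sizes are at most $\delta$. Sand arrives with total size $\mu=\int_{n^3}^\infty Q(u)\,du$ per unit of time, and the remaining bins need at most $(1-\theta)\mu$. If $\mu=0$, nothing more is needed. Otherwise we distinguish two cases.
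\begin{itemize}
\item Let $\mu\le\delta n^2$. A bin that needs an amount $z$ of sand receives $\lceil z/\delta\rceil$ items of the unused types instead. This requires a rate of at most $n^2+1\le7n^2$.
\item Let $\mu>\delta n^2$. We add a type \emph{chunk} with size $(n-1)\delta$ and rate $r=\mu/(n\delta)>n$. A bin that needs an amount $z$ of sand receives $\lceil z/((n-1)\delta)\rceil$ chunks. This requires a rate of at most $\frac{n-8}{n-1}r+1\le r$.
\end{itemize}
We now have a fractional covering of total rate at least $v$ with $M\le4\ell n$ types. Take an optimal basic solution of the linear program that maximizes the total rate subject to the $M$ supply constraints, and scale it down. We obtain at most $M$ configurations $C$ of types, with positive rates $x_C$, such that
\[
\sum_Cx_C=v\qquad\text{and}\qquad\sum_Cx_CC_i\le r_i\quad\text{for every type }i.
\]
Here $C_i$ is the multiplicity of type $i$ in $C$, and $r_i\ge1/(n+1)$ is the rate of type $i$.

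\medskip\noindent\emph{Step 3: The timetable.}
Let $T=\ell n^2$. For each $C$ we plan one bin with configuration $C$ for each \emph{window} $[(m-1)/x_C,\,m/x_C)$, $m\ge1$, that starts before $T$. Type $i$ supplies \emph{units} $m=1,2,\dots$ with windows $[(m-1)/r_i,\,m/r_i)$.

We assign to every slot of every planned bin its own unit of the right type, such that the windows of the unit and the bin intersect. This is possible by Hall's theorem. Take any set of slots of type $i$, and let $|U|$ be the length of the union $U$ of their bins' windows. The set has at most $\sum_CC_ix_C|U|\le r_i|U|$ elements, and at least $r_i|U|$ unit windows meet $U$.

\medskip\noindent\emph{Step 4: Execution.}
In each block we run the rule of Lemma~\ref{lem:balance}, with time rescaled so that each cell has rate $1$. For $1\le b\le n$, the $m$-th item with label $b$ becomes unit $m$ of the type of cell $b$. Let $N_i(t)$ count the items given to type $i$ up to time $t$.

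If there is a chunk type $i$, let $N_i(t)$ be the total size of the sand that has arrived, divided by $n\delta$. A sand item of positive size joins unit $m$ if $m-1\le N_i<m$ just before its arrival.

For every type, unit $m$ has received an item only if $N_i(t)>m-1$. We call it \emph{complete} if $N_i(t)\ge m$. A complete unit is at least as large as its type. For chunks this holds because sand items have size at most $\delta$.

A planned bin takes a free lane when its first item arrives, and it releases the lane when all its units are complete. Items that belong to no planned bin go to lane $1$. By Lemma~\ref{lem:dnf}, we cover at least as many bins as we complete planned bins.

Let $\Delta=2n\ell$, so that $r_i\Delta\ge1$ for all $i$. Define
\[
D_i(t)=N_i(t)-r_it,\qquad Z(t)=\sum_i\frac{D_i(t)^2}{r_i\Delta}.
\]
Call a planned bin \emph{early} at time $t$ if it has received an item although its window starts after $t+2\Delta$. Call it \emph{late} if it is incomplete although its window ends before $t-2\Delta$. Unit windows have length at most $\Delta$. So an early or late bin has a unit $m$ of some type $i$ with, respectively,
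\[
r_i(t+\Delta)<m-1<N_i(t)\qquad\text{or}\qquad N_i(t)<m<r_i(t-\Delta).
\]
Type $i$ has such units only if $|D_i(t)|>r_i\Delta$. In that case their number is at most
\[
|D_i(t)|-r_i\Delta+1\le|D_i(t)|\le\frac{D_i(t)^2}{r_i\Delta}.
\]
Hence at most $Z(t)$ bins are early or late. Moreover, at most $4\Delta+2M$ bin windows meet $[t-2\Delta,t+2\Delta]$. At every time $t\le T$ we therefore have
\begin{equation}\label{eq:counts}
\#\text{occupied lanes}\le4\Delta+2M+Z(t),\qquad
\#\text{complete bins}\ge vt-2\Delta-M-Z(t).
\end{equation}

\medskip\noindent\emph{Step 5: Stopping.}
In a block of length $\lambda$, the rescaled horizon is $\lambda T/(n+1)\le\lambda\ell n$, and $r_i\Delta\ge\lambda\ell$. By Lemma~\ref{lem:balance}, the block contributes at most $K(n\ell/\sqrt\lambda+n)$ to $\E[\sup_{t\le T}Z(t)]$. For the chunk type, $D_i(t)$ is a martingale with variance at most $t\delta\mu/(n\delta)^2=tr_i/n$. By Doob's inequality, it contributes at most $4T/(n\Delta)=2$. Summing over the $3\ell+1$ blocks gives
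\[
\E\Big[\sup_{t\le T}Z(t)\Big]\le K_0n\ell
\]
with an absolute constant $K_0$.

Let $\tau$ be the minimum of $T$ and the first time at which $Z(t)\ge2K_0n\ell$. By Markov's inequality, $\E[\tau]\ge T/2$. By \eqref{eq:counts}, we can follow the timetable at all times before $\tau$ with
\[
k_0=\lceil4\Delta+2M+2K_0n\ell\rceil+1\le Kn\ell
\]
lanes, and we cover at least $v\tau-k_0$ bins.

On the other hand, apply Lemma~\ref{lem:price} with $k_0$ lanes. In every state, progress accrues at an expected rate of at most $g_{k_0}(F)/\gamma$. Optional stopping at the bounded time $\tau$ yields
\[
v\,\E[\tau]-k_0\le\frac{g_{k_0}(F)}{\gamma}\,\E[\tau]+k_0.
\]
Thus $g_{k_0}(F)/\gamma\ge v-4k_0/T\ge1-K/n$.
\qed
\end{proof}

It remains to prove Lemma~\ref{lem:balance}. We correct imbalances on each of $\ell$ dyadic scales. Every cell can pass on only a bounded flow, and dividing this flow among the scales would leave $1/\ell$ to each. We give each scale a share of order $1/\sqrt\ell$ instead. This is affordable because the corrections have random signs and mostly cancel.

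\begin{proof}[Lemma~\ref{lem:balance}]
Let $P_b(t)$ count the arrivals in cell $b$. All suprema range over $t\le\lambda\ell n$.

\medskip\noindent\emph{The rule.}
We will define numbers $p_b(t)\in(0,1)$ for $b=0,\dots,n$, with $p_0=p_n=1/2$. The \emph{target flow} out of cell $b$ is $A_b(t)=\frac12\int_0^tp_b(t')\,dt'$. An item of cell $b$ arriving at time $t$ gets label $b+1$ if and only if fewer than $A_b(t)$ items of this cell got that label before.

Let the \emph{backlog} $B_b(t)$ be $A_b(t)$ minus the number of items of cell $b$ with label $b+1$. For $1\le b\le n$,
\begin{equation}\label{eq:split}
N_b(t)-t=Y_b(t)+B_b(t)-B_{b-1}(t),\quad\text{where}\quad Y_b(t)=P_b(t)-t+A_{b-1}(t)-A_b(t).
\end{equation}

For $s=0,\dots,\ell$, divide $\{1,\dots,n\}$ into $2^s$ \emph{intervals of level $s$}, each of length $m=n/2^s$. Divide the horizon into $\lambda2^s$ \emph{phases of level $s$}, each of length $m\ell$. For an interval $I=\{a+1,\dots,a+m\}$ of level $s<\ell$, let $z_I$ be the sum of the $Y_b$ over its left half minus the sum over its right half. At the start of each phase of level $s$, after the coarser levels have been treated, we put
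\[
\bar p_I=\frac{p_a+p_{a+m}}2,\qquad w_I=\bar p_I(1-\bar p_I),\qquad\varepsilon_I=\sgn z_I\in\{-1,0,1\}.
\]
For the duration of this phase we set
\[
p_{a+m/2}=\bar p_I+\alpha w_I\varepsilon_I,\qquad\text{where }\alpha=\alpha_0/\sqrt\ell\text{ and }\alpha_0=1/250.
\]
All $p_b$ stay in $(0,1)$.

The quantity $z_I$ jumps by $+1$ at arrivals in the left half of $I$ and by $-1$ at arrivals in the right half. In between it moves at speed $\frac12(p_a+p_{a+m})-p_{a+m/2}=-\alpha w_I\varepsilon_I$. Let $\zeta_{I,j}$ be the value of $z_I/(m\sqrt\ell)$ at the start of phase $j=0,1,\dots$. Then $\zeta_{I,0}=0$ and
\begin{equation}\label{eq:rec}
\zeta_{I,j+1}=\zeta_{I,j}-\alpha_0w_{I,j}\sgn\zeta_{I,j}+\xi_{I,j}.
\end{equation}
Here $\xi_{I,j}$ is a difference of two independent Poisson variables of mean $m^2\ell/2$, divided by $m\sqrt\ell$. Within one level, these variables are i.i.d.\ and symmetric. They have variance $1$, and each fixed moment is bounded by a constant. We write $\avg_I$ for the average over the intervals of one level.

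\medskip\noindent\emph{The corrections do not become weak.}
We claim that on every level $s<\ell$,
\begin{equation}\label{eq:weak}
\E\big[\sup\nolimits_t\avg_Iw_I^{-18}\big]\le K\lambda^{1/4}.
\end{equation}
The function $f(p)=(p(1-p))^{-18}$ is convex on $(0,1)$. With $w=p(1-p)$, it satisfies $|wf'|\le18f$ and $w^2f''\le Kf$. Moving $p$ by at most $\alpha w$ leaves $p(1-p)$ at least $(1-\alpha)w$. Since $(1-\alpha)^{-18}\le2^{1/8}$, induction gives $f(\bar p_I)\le2^{s/8}f(1/2)$ on level $s$. By Taylor's formula,
\[
f(p_{a+m/2})\le(1+K\alpha^2)f(\bar p_I)+\alpha w_If'(\bar p_I)\,\varepsilon_I.
\]
Let $\Phi_s=\avg_I\frac12(f(p_a)+f(p_{a+m}))$ on level $s$. By convexity, $\Phi_s\ge\avg_If(\bar p_I)=\avg_Iw_I^{-18}$. Hence
\begin{equation}\label{eq:phi}
\Phi_{s+1}=\tfrac12\Phi_s+\tfrac12\avg_If(p_{a+m/2})\le(1+K\alpha^2)\Phi_s+|\Psi_s|,
\end{equation}
where $\Psi_s=\avg_Iw_If'(\bar p_I)\,\varepsilon_I$.

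Exchange the arrival processes of the two halves of one interval $I$ of level $s$, for all times. This preserves the distribution of the input. By \eqref{eq:rec}, it negates $z_I$ and does not affect the coarser levels or the other intervals of level $s$. So at any fixed time, the joint distribution of the pairs $(\bar p_I,\varepsilon_I)$ of level $s$ is invariant under negating any of the signs.

The coefficients $w_If'(\bar p_I)$ are at most $K2^{s/8}$ in absolute value. Expanding the fourth power therefore gives $\E[\Psi_s^4]\le K2^{s/2}2^{-2s}$. Since $\Psi_s$ is constant on each of the $\lambda2^s$ phases,
\[
\E\big[\sup\nolimits_t|\Psi_s|\big]\le\big(\lambda2^s\cdot K2^{-3s/2}\big)^{1/4}\le K\lambda^{1/4}2^{-s/8}.
\]
These bounds are summable over $s$. Also $\Phi_0=f(1/2)$, and $(1+K\alpha^2)^\ell$ is bounded by a constant. Iterating \eqref{eq:phi} proves \eqref{eq:weak}.

\medskip\noindent\emph{The imbalances stay small.}
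We claim that on every level $s<\ell$,
\begin{equation}\label{eq:small}
\E\Big[\sup\nolimits_t\avg_I\frac{z_I(t)^2}{m^2\ell}\Big]\le K\sqrt\lambda.
\end{equation}
We use the following observation. For each phase $j$, let $(U_{I,j})_I$ be independent variables with second moments at most $K$. Then
\begin{equation}\label{eq:max}
\E\big[\max\nolimits_j\avg_IU_{I,j}\big]\le\sqrt K+\Big(\sum\nolimits_j\operatorname{Var}(\avg_IU_{I,j})\Big)^{1/2}\le2\sqrt{K\lambda}.
\end{equation}

Put $\tilde\xi_{I,j}=\xi_{I,j}$ if $\zeta_{I,j}\ge0$, and $\tilde\xi_{I,j}=-\xi_{I,j}$ otherwise. These signs are determined before phase $j$. By symmetry, the $\tilde\xi_{I,j}$ of one level are again i.i.d.\ with the same distribution. For $j\ge1$ define
\[
\Gamma_{I,j}=\max_{1\le d\le j}\ d^{-2/3}\Big(2+|\tilde\xi_{I,j-d}|+\Big|\sum_{j-d<i<j}\tilde\xi_{I,i}\Big|\Big).
\]
For fixed $j$, these variables are independent. The term in parentheses has $44$-th moment at most $Kd^{22}$. Therefore $\E[\Gamma_{I,j}^{44}]\le K\sum_dd^{22-88/3}$, which is bounded by a constant.

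We now drop the index $I$. Suppose that $\zeta_j\ne0$, and let $d\ge1$ be minimal with $\zeta_{j-d}\zeta_j\le0$. By \eqref{eq:rec} we have $|\zeta_{j-d+1}|\le1+|\tilde\xi_{j-d}|$, and $|\zeta_{i+1}|=|\zeta_i|-\alpha_0w_i+\tilde\xi_i$ for $j-d<i<j$. Summing gives
\[
|\zeta_j|+\alpha_0\sum_{i=j-d}^{j-1}w_i\le\Gamma_j\,d^{2/3}.
\]
Let $W_d=\frac1d\sum_{i=j-d}^{j-1}w_i^{-18}$. The mean of these $w_i$ is at most $\Gamma_jd^{-1/3}/\alpha_0$, so Jensen's inequality gives $\sqrt{W_d}\ge\alpha_0^9d^3/\Gamma_j^9$. It follows that
\[
\zeta_j^2\le\Gamma_j^2\,d^{4/3}\le\alpha_0^{-9}d^{-5/3}\,\Gamma_j^{11}\sqrt{W_d}\le K\sum_{d'=1}^j(d')^{-5/3}\big(\Gamma_j^{22}+W_{d'}\big).
\]
The final bound also holds if $\zeta_j=0$. Averaging over $I$ yields
\[
\max\nolimits_j\avg_I\zeta_{I,j}^2\le K\big(\max\nolimits_j\avg_I\Gamma_{I,j}^{22}+\sup\nolimits_t\avg_Iw_I^{-18}\big).
\]
By \eqref{eq:weak} and \eqref{eq:max}, the right-hand side has expectation at most $K\sqrt\lambda$.

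During phase $j$ we have $|z_I|/(m\sqrt\ell)\le|\zeta_{I,j}|+1+\xi^*_{I,j}$. Here $\xi^*_{I,j}$ is the largest absolute partial sum of the jumps of $z_I$ in that phase, divided by $m\sqrt\ell$. These variables are independent, and their fourth moments are bounded by Doob's inequality. Applying \eqref{eq:max} to their squares completes the proof of \eqref{eq:small}.

\medskip\noindent\emph{Conclusion.}
By the orthogonality of the Haar basis,
\[
\sum_{b=1}^nY_b^2=\frac1n\Big(\sum_{b=1}^nY_b\Big)^2+\sum_{s<\ell}\ \sum_{I\text{ of level }s}\frac{z_I^2}{|I|}.
\]
Since $p_0=p_n$, we have $\sum_bY_b=\sum_b(P_b(t)-t)$. By Doob's inequality, the supremum of the first term has expectation at most $4\lambda\ell n$. By \eqref{eq:small}, each of the $\ell$ levels contributes at most $K\sqrt\lambda\,n\ell$.

Finally we bound the backlogs. We always have $B_b>-1$, and while $B_b$ is positive every item of cell $b$ gets label $b+1$. Hence
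\[
B_b(t)\le\sup_{u\le t}\Big(\frac{t-u}2-\big(P_b(t)-P_b(u)\big)\Big).
\]
For a Poisson process $P$ of rate $1$, the process $\exp(t/2-P(t))$ is a supermartingale. Applied backwards from $t$, this gives $\Pr[B_b(t)\ge x]\le e^{-x}$ for $x>0$. The backlog grows by at most $1/2$ per unit of time. A union bound over the integer times therefore gives
\[
\E\big[\sup\nolimits_tB_b(t)^2\big]\le K\log^2(\lambda\ell n)\le K\sqrt\lambda\,\ell^2.
\]
Together with \eqref{eq:split}, this proves the lemma.
\qed
\end{proof}

\section{Conclusions and Further Research}\label{sec:conclusion}

With any fixed number of open bins, an unknown list in random order admits the same optimal ratio as independent samples from a known distribution. For bin covering, $\Theta(\epsilon^{-1}\log\epsilon^{-1})$ open bins are necessary and sufficient to come within a factor $1-\epsilon$ of the offline optimum.

The equality of the two ratios does not hold for every individual bounded-space algorithm. Let $A$ act like $\DNF$ until some size occurs twice, and then start $\EG_k$ as if all lanes were empty. On a discrete distribution the switch happens after boundedly many items, so $\AECR(A)=\rho_k$. The lists behind the bound $\RR(\DNF)\le2/3$ in~\cite{FR16} have sizes in $(0,1)$. Tiny increases make these sizes distinct without changing which sets cover a bin. Hence $\RR(A)\le2/3<\rho_k$ for large $k$. It would be interesting to know which natural algorithms, such as bounded-space Best-Fit, have equal ratios.

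We have not determined $\rho_k$ exactly for any $k$, not even for $k=1$. We also give no efficient implementation of $\EG_k$, which solves a large Markov decision problem in every epoch. We leave open whether a simple rule that looks only at the current bin levels can have a ratio tending to $1$.

\appendix

\section{Proof of Lemma~\ref{lem:sample}}\label{app:sampling}

Sort the items so that $a_1\ge\dots\ge a_N$. Let $p=m/N$, and let $d_j$ be the number of items of $S$ among $a_1,\dots,a_j$, minus $pj$.

Every admissible price function can be written as $c(a_i)=\sum_{j\ge i}\omega_j$, where $\omega_j\ge0$, $\sum_j\omega_j\le1$, and $\sum_jj\omega_j=c(L)\le J$. Then $c(S)-pc(L)=\sum_j\omega_jd_j$. It follows that
\[
e(S)\le\frac{2J}{p}\,\max_j\frac{|d_j|}{\max\{j,J\}}.
\]

The indicators of the events $a_j\in S$ are exchangeable, so $d_j/j$ is a reverse martingale. The hypergeometric variance gives $\E[d_j^2]\le pj$. By Doob's inequality, $M_u=\max_{j\ge u}|d_j|/j$ satisfies $\E[M_u]\le2\sqrt{p/u}$.

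Given $j$, let $u$ be the largest power of two with $u\le\min\{j,J\}$. Then
\[
\frac{|d_j|}{\max\{j,J\}}\le\frac{\min\{j,J\}}{J}\,M_u\le\frac{2u}{J}\,M_u.
\]
Summing over the powers of two $u\le\min\{N,J\}$ gives
\[
\E[e(S)]\le\frac{2J}{p}\cdot\frac{4\sqrt p}{J}\sum_u\sqrt u\le28\sqrt{J/p}.
\]
\qed

\section{Bin Packing}\label{app:packing}

In bin packing, all items have to be put into as few bins of capacity $1$ as possible. Next-Fit cuts a list into the minimum number of segments of size at most $1$. So we may again regard a $k$-bin algorithm as an online assignment to $k$ lanes, each of which is now packed by Next-Fit. In this appendix $\OPT$, $\gamma$, and $g_k$ refer to packing. The ratios $\RR$, $\AECR$, and $\rho_k$ are defined with $\sup$ and $\limsup$.

\begin{theorem}
For bin packing, let $L$ be a list of $N$ items and $G=Ng_k(F_L)$. In random order, every $k$-bin algorithm uses at least $G-K\sqrt{\OPT(L)+1}-k$ bins in expectation. The packing version of $\EG_k$ uses at most $G+K\sqrt{\OPT(L)+1}+Kk\log(\OPT(L)+2)$ bins in expectation. Consequently, the optimal values of $\RR$ and $\AECR$ among $k$-bin algorithms both equal $\rho_k$.
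\end{theorem}

\begin{proof}
States now lie in $[0,1]^k$. Let $r(y,i,x)=1$ if $y_i+x>1$, in which case the bin is closed and the new level is $x$. Otherwise $r(y,i,x)=0$. The number of used bins exceeds the number of closed bins by at most $k$. Items of total size $z$ close at most $2z+k$ bins from any state, because each closed bin exceeds $1$ together with the next item of its lane.

Lemma~\ref{lem:dnf}(c) holds for the number of bins closed by Next-Fit, again by regarding the initial level as an item. So the proof of Lemma~\ref{lem:price} applies with $\min$ in place of $\max$. The only change in its conclusion is that $c_y\le2$, so that $c_y/2$ is a price function. The algorithms $\Gr_F$ and $\EG_k$ now minimize progress.

Let $J=2s(L)+1$, so that $G\le J\le2\OPT(L)+1$. Measured by the function $h$ of $F_L$, every algorithm has conditional expected progress at least $(G-2e(R_t))/N$ in step $t+1$. With \eqref{eq:sum}, this proves the lower bound.

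For the upper bound, consider an epoch whose sample $S$ has size $n\ge N/J$. The items that precede all such epochs have expected total size at most $1$, so they close at most $2+k$ bins in expectation. Running $\Gr_{F_L}$ on samples from $F_S$ shows that $Ng_k(F_S)\le G+2e(S)$.

Suppose that $e(S)<J/4$. Then every function $c=c_y$ of $F_S$ has $c(L)\le2J$. Otherwise, scaling it down to $c(L)=2J$ would give $Ng_k(F_S)\ge2J-2e(S)>G+2e(S)$. Therefore $c(L)\le G+4e(S)$, and the conditional expected progress in step $t+1$ is at most
\[
\frac{G+4e(S)+2e(R_t)}{N}.
\]
These bounds are summed as in Theorem~\ref{thm:list}(b).

By Lemma~\ref{lem:sample} and Markov's inequality, the event $e(S)\ge J/4$ has probability at most $K\sqrt{N/(nJ)}$. Given $S$, the items of the epoch have expected total size at most $2nJ/N$. So this event contributes at most $K\sqrt{nJ/N}+k$ closed bins in expectation. Summed over the epochs, this is at most $K\sqrt J+k(\log_2J+1)$.

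The last claim follows as in Corollary~\ref{cor:equal}, now using $N\gamma(F_L)\le\OPT(L)$.
\qed
\end{proof}

\end{document}
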